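# Long-time execution costs under a soft deadline in an order book model with stochastic liquidity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ackermann, Kruse and Urusov showed that, in the time-homogeneous version of their order book model, the minimal expected cost of closing a position has a positive long-time limit if the price impact grows in expectation. We determine how far this lower bound extends to strategies that may miss the deadline $N$. We keep their integrability and structural assumptions, and suppose that the pairs formed by the resilience factor and the multiplicative increment $\eta$ of the price impact are i.i.d. with $E[\eta]>1$. The critical failure probability has order $1$, $N^{-1/2}$ or $e^{-rN}N^{-3/(2\vartheta)}$ when $E[\log\eta]$ is positive, zero or negative, with explicit $r$ and $\vartheta$. Below this order the entire bound survives. Above it a single block trade has vanishing cost. At the critical scale the penalized costs converge to a travelling wave of a Fisher–KPP type recursion, under a non-lattice assumption if $E[\log\eta]<0$. We also find the sharp moment condition under which the bound holds for random completion times.

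## Introduction

An investor who sells a large position in an illiquid market can lower her costs by taking more time. The order book then recovers between her trades, and she can wait for moments at which it is deep. It is natural to ask whether enough time removes the costs altogether.

Ackermann, Kruse and Urusov [1] study this question in a discrete-time model of Obizhaeva–Wang type [18] with a random price impact $\gamma_k$ and random resilience factors $\beta_k$. Suppose that $\beta_k$ and $\eta_k=\gamma_k/\gamma_{k-1}$ are independent of the past and time-homogeneous. Proposition 3.4 in [1] states that the minimal cost of selling one share by time $N$ tends to zero if $E[\eta]\le1$, and to an explicit constant $\bar y>0$ if $E[\eta]>1$.

The lower bound $\bar y$ applies to strategies that meet the deadline with probability one. We ask how much this requirement can be weakened. We work with i.i.d. pairs $(\beta_k,\eta_k)$ that satisfy the assumptions of [1] and $E[\eta]>1$, and we write $m=E[\log\eta]$. The answer is given by the scale

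$$
\delta_N=\begin{cases}1,&m>0,\\ N^{-1/2},&m=0,\\ e^{-rN}N^{-3/(2\vartheta)},&m<0,\end{cases}
$$

where $r$ and $\vartheta$ are defined in (6) and depend only on the law of $\eta$. We prove the following.

(a) If the position may remain open with probability $o(\delta_N)$, the minimal costs still converge to $\bar y$. If it may remain open with a probability of larger order than $\delta_N$, they converge to zero. The same threshold applies to every positive absolute moment of the terminal position (Theorem 2.1).

(b) If the terminal constraint is replaced by a penalty with weight $e^{-x}/\delta_N$, the minimal costs converge to a function of $x$ that interpolates between $\bar y$ and $0$ (Theorem 3.1). For $m<0$ we assume here that $\log\eta$ is non-lattice.

(c) Let $m\le0$ and $q\ge0$. Among strategies that finish at a stopping time $\tau$ with $E[e^{r\tau}\tau^q]<\infty$, the infimum of the costs is $0$ if $q<1/(2\vartheta)$ and $\bar y$ if $q\ge1/(2\vartheta)$ (Theorem 4.1).

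The mechanism is as follows. Under a hard deadline the process $Y$ that characterizes the costs in [1] is a deterministic sequence. Its recursion has the unstable fixed point $0$ and the stable fixed point $\bar y$. Under a soft deadline $Y$ becomes a function of $\log\gamma$, and a front forms between the two fixed points. The number $r$ is the speed of this front, and the power of $N$ in $\delta_N$ is its logarithmic correction.

Section 1 sets up the problem. Section 2 identifies the critical tolerance, Section 3 describes the critical window, and Section 4 treats random completion times. The main estimate is proved in Appendix A. Appendix B states the known facts about random walks that we use.

### Extended literature discussion

Two groups of papers are relevant. The first concerns terminal constraints in optimal execution. Penalization is the usual route to a hard constraint at a fixed horizon [6, 16]. Constraints on a prescribed event, or with a random target, are studied in [7, 11, 16]. In our problem the investor chooses the exceptional event herself, as in quantile hedging [12]. A constraint on the expected liquidation time appears in [8] for a different impact model. Convergence of finite-horizon liquidation problems to a discounted infinite-horizon problem is proved in [10]. A link between liquidation and branching processes was found by Schied [20]. The closest result to ours is Proposition 3.4 in [1], which is the case of zero tolerance. We know of no earlier identification of the critical tolerance.

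The second group concerns Fisher–KPP fronts. Weinberger [21] obtains speeds for monotone recursions. The logarithmic corrections with coefficients $3/2$ and $1/2$ are due to Bramson [9]. See [3, 4, 15] for branching random walks and [13] for nonlocal equations. From this literature we take exponential tilting, the comparison with a killed random walk, and the use of a first moment to fix the position of the front (cf. [17]). Our recursion is a Bellman equation in which the control also shifts the argument of the unknown function. The cited results on logarithmic corrections do not cover it, so we give a full proof.

## 1 A trade execution problem with a soft deadline

**Mathematical formulation.** Let $(\Omega,\mathcal F,(\mathcal F_k)_{k\ge0},P)$ be a filtered probability space. Write $L^{\infty-}=\bigcap_{t<\infty}L^t$ and $L^{2+}=\bigcup_{t>2}L^t$. The following assumption is in force throughout.

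**(A)** For $k\ge1$ the pair $(\beta_k,\eta_k)$ is $\mathcal F_k$-measurable, independent of $\mathcal F_{k-1}$, and distributed as a fixed pair $(\beta,\eta)$ of strictly positive random variables. Moreover, $\beta,\eta,1/\eta\in L^{\infty-}$ and
$$\bar\alpha:=E[\beta^2/\eta]<1<\bar\eta:=E[\eta].$$

Set $\bar\beta=E[\beta]$, $\kappa=(1-\bar\alpha)/2$, $\gamma_0=1$ and $\gamma_k=\gamma_{k-1}\eta_k$. A *strategy* is an adapted process $\xi=(\xi_k)_{k\ge0}$ with $\xi_k\in L^{2+}$. Its position is $X_k=1+\sum_{j=0}^k\xi_j$. Its deviation process and its costs up to time $N$ are given by $D_{0-}=0$ and

$$
D_{k-}=\beta_k\big(D_{(k-1)-}+\gamma_{k-1}\xi_{k-1}\big),\qquad
J_N(\xi)=E\Big[\sum_{k=0}^N\Big(D_{k-}+\frac{\gamma_k}2\xi_k\Big)\xi_k\Big].\tag{1}
$$

Fix $p\in[0,\infty)$, with the convention $|x|^0=1_{\{x\ne0\}}$. For $\varepsilon\ge0$ and $\lambda>0$ define

$$
V^N(\varepsilon)=\inf\{J_N(\xi):E|X_N|^p\le\varepsilon\},\qquad
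R^N(\lambda)=\inf_\xi\{J_N(\xi)+\lambda E|X_N|^p\}.\tag{2}
$$

The problem solved in [1] is $V^N(0)$. Proposition 3.4 of that paper gives

$$
\lim_{N\to\infty}V^N(0)=\bar y:=\frac{\kappa(\bar\eta-1)}{2\kappa(\bar\eta-1)+(\bar\beta-1)^2}\in\Big(0,\frac12\Big].\tag{3}
$$

The letters $c$ and $C$ denote positive constants that may change from line to line.

**Financial interpretation.** The investor starts with one share and may trade in both directions in a block-shaped order book of depth $1/\gamma_k$. For $p=0$, the tolerance $\varepsilon$ bounds the probability that her position is still open at time $N$, and $\lambda$ is a fine for missing the deadline. For $p=2$, $R^N$ is the usual problem with a quadratic terminal penalty. The inequality $\bar\alpha<1$ is the structural assumption of [1]. We exclude $\bar\eta\le1$ because the long-time limit is then zero even under a hard deadline.

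**Remark 1.1.** We use the discrete-time form of a change of variables from [2]. Put $u_k=\xi_k+D_{k-}/\gamma_k$ and $H_k=X_k-u_k$. Then $u_0=\xi_0$, $H_0=1$ and

$$
\xi_{k+1}=u_{k+1}-\frac{\beta_{k+1}}{\eta_{k+1}}u_k,\qquad
H_{k+1}=H_k+\Big(1-\frac{\beta_{k+1}}{\eta_{k+1}}\Big)u_k.\tag{4}
$$

By Hölder's inequality, $\xi\mapsto u$ is a linear bijection of the set of strategies. The $k$th summand in (1) equals $\gamma_ku_k^2/2-D_{k-}^2/(2\gamma_k)$, and $D_{k-}=\beta_k\gamma_{k-1}u_{k-1}$ for $k\ge1$. Hence

$$
J_N(\xi)=\kappa\sum_{k=0}^{N-1}E[\gamma_ku_k^2]+\frac12E[\gamma_Nu_N^2].\tag{5}
$$

In particular, $J_N$ is nonnegative and convex.

## 2 Characterization of the critical tolerance

Let $m=E[\log\eta]$ and $\Lambda(t)=\log E[\eta^t]$. Define

$$
r=\max_{t\in(0,1]}\frac{-\Lambda(1-t)}t,\tag{6}
$$

and let $\vartheta$ be the maximizer. It exists because $\Lambda(1)>0$. If $m\ge0$, Jensen's inequality gives $r=0$ and $\vartheta=1$. If $m<0$, then $\Lambda$ is strictly convex and negative just to the right of $0$. In that case $r>0$, the maximizer is unique and lies in $(0,1)$, and $\Lambda'(1-\vartheta)=r$.

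The scale from the introduction is $\delta_N=e^{-rN-\ell_N}$, where

$$
\ell_N=0\ \text{ if } m>0,\qquad \ell_N=\tfrac12\log N\ \text{ if } m=0,\qquad \ell_N=\tfrac3{2\vartheta}\log N\ \text{ if } m<0.
$$

**Theorem 2.1.** *Assume (A) and let $p\in[0,\infty)$.*

*(i) If $\varepsilon_N/\delta_N\to0$, then $V^N(\varepsilon_N)\to\bar y$.*

*(ii) For all $N\ge1$ and $z\ge1$,*
$$V^N(z\delta_N)\le C(1+\log z)z^{-\vartheta}.$$
*This bound is achieved by a strategy that either closes the position in one go or does not trade. In particular, $V^N(\varepsilon_N)\to0$ if $\varepsilon_N/\delta_N\to\infty$.*

*(iii) $R^N(\lambda_N)$ tends to $\bar y$ if $\lambda_N\delta_N\to\infty$, and to $0$ if $\lambda_N\delta_N\to0$.*

The resilience affects the level $\bar y$ but has no influence on the threshold.

**Example 2.2.** Let $\log\eta$ be normal with variance $s^2>0$ and mean $\mu-s^2/2$, where $\mu>0$. Let $\beta=e^{-\mu}\eta$. Then $(\bar\alpha,\bar\beta,\bar\eta)=(e^{-\mu},1,e^\mu)$, so (A) holds. By Proposition 3.4 in [1], $V^N(0)=1/2$ for all $N$. Under a hard deadline it is therefore optimal to sell at once, whatever the horizon.

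For $s^2>2\mu$ we have $m<0$, and (6) gives
$$\vartheta=\sqrt{2\mu}/s,\qquad r=\big(s/\sqrt2-\sqrt\mu\big)^2.$$
For instance, $s=1$ and $\mu=1/8$ give $\delta_N=e^{-N/8}N^{-3}$. A failure probability of $e^{-N/8}N^{-4}$ then saves nothing in the limit, whereas $e^{-N/8}N^{-2}$ saves everything.

For fixed $\mu$ the rate $r$ takes every positive value as $s$ varies. So the three expectations that determine $V^N(0)$ do not determine the critical tolerance.

We now prepare the proof. Let $\mathcal W$ be the set of nonincreasing functions $w\colon\mathbb R\to(0,\frac12]$ for which $e^sw(s)$ is nondecreasing in $s$. For $w\in\mathcal W$,

$$
\min(1,e^{-t})\,w(s)\le w(s+t)\le\max(1,e^{-t})\,w(s).\tag{7}
$$

Pointwise convergence in $\mathcal W$ is therefore locally uniform, and we use this topology. For $a\in\mathbb R$ put $G_a=1-a(1-\beta/\eta)$ and

$$
T_aw(s)=\kappa a^2+E\big[\eta G_a^2\,w\big(s+\log\eta+(2-p)\log|G_a|\big)\big],\qquad Tw=\inf_{a\in\mathbb R}T_aw.\tag{8}
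$$

The integrand is understood to be zero on $\{G_a=0\}$.

**Lemma 2.3.** *(i) For $w\in\mathcal W$ the infimum in (8) is attained, and all minimizers satisfy $2\kappa a^2\le1$. The map $T\colon\mathcal W\to\mathcal W$ is continuous and monotone, and it commutes with translations.*

*(ii) $T$ maps a constant $y\in(0,\frac12]$ to a constant $g(y)$, and the iterates $g^j(y)$ converge to $\bar y$. For $w\in\mathcal W$ we have $Tw(-\infty)=g(w(-\infty))$.*

*(iii) There is $C$ such that $0\le T_0w-Tw\le Cw^2$ for all $w\in\mathcal W$.*

*Proof.* (i) By dominated convergence, $T_aw(s)$ is jointly continuous in $(a,w,s)$. We have $T_aw\ge\kappa a^2$ and $T_1w\le\kappa+\bar\alpha/2=1/2$. So the infimum is a minimum over the stated compact set. Each $T_aw$ is positive and has the two monotonicity properties in the definition of $\mathcal W$. The claims follow.

(ii) Minimizing $\kappa a^2+yE[\eta G_a^2]$ gives the recursion of [1],
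$$g(y)=\bar\eta y-\frac{y^2(\bar\beta-\bar\eta)^2}{\kappa+y(\bar\alpha-2\bar\beta+\bar\eta)}.$$
Here $\bar\alpha-2\bar\beta+\bar\eta=E[(\beta-\eta)^2/\eta]\ge0$. Rearranging,
$$g(y)-y=\frac{2\kappa(\bar\eta-1)+(\bar\beta-1)^2}{\kappa+y(\bar\alpha-2\bar\beta+\bar\eta)}\;y\,(\bar y-y).$$
Since $g$ is continuous and nondecreasing, $g^j(y)\to\bar y$. For the last claim, apply the continuity of $T$ to the translates $w(\cdot-t)$ as $t\to\infty$.

(iii) By (7) and Bernoulli's inequality, for all real $G$ and $t$,
$$G^2w\big(t+(2-p)\log|G|\big)\ge\min(G^2,|G|^p)\,w(t)\ge\big(1-(2\vee p)|G-1|\big)w(t).$$
Using (7) again, we obtain
$$T_aw\ge T_0w+\kappa a^2-C_1|a|w,\qquad C_1=(2\vee p)E\big[|\eta-\beta|\max(1,1/\eta)\big].$$
Thus $Tw\ge T_0w-C_1^2w^2/(4\kappa)$. The inequality $Tw\le T_0w$ is immediate. ∎

**Lemma 2.4.** *Let $w_0(s)=\min_{t\in[0,1]}\{\frac12(1-t)^2+e^{-s}|t|^p\}$ and $w_n=T^nw_0$. Then $w_n\in\mathcal W$, $e^sw_0(s)\to1$ as $s\to\infty$, and $R^N(\lambda)=w_N(-\log\lambda)$.*

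*Proof.* The statements on $w_0$ are read off from its definition, and Lemma 2.3 gives $w_n\in\mathcal W$. Put $F_n(\gamma,0)=0$ and
$$F_n(\gamma,h)=\gamma h^2\,w_n\big(\log(\gamma|h|^{2-p}/\lambda)\big),\qquad h\ne0.$$
The substitutions $u=-(1-t)h$ and $u=-ah$ show that
$$F_0(\gamma,h)=\min_u\big\{\tfrac12\gamma u^2+\lambda|h+u|^p\big\},$$
$$F_{n+1}(\gamma,h)=\min_u\big\{\kappa\gamma u^2+E\big[F_n\big(\gamma\eta,\,h+(1-\beta/\eta)u\big)\big]\big\}.$$
For $h=0$ both minima are attained at $u=0$. By (4), (5) and successive conditioning, every strategy satisfies $J_N(\xi)+\lambda E|X_N|^p\ge F_N(1,1)$.

Equality holds if the smallest minimizing $a$ or $t$ is used at each step. These minimizers are bounded Borel functions of the state. The resulting $u_k$ are therefore adapted and lie in $L^{\infty-}$. ∎

The next proposition locates the front. Its proof is given in Appendix A. A random variable is *non-lattice* if its law is not concentrated on any set of the form $a+h\mathbb Z$.

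**Proposition 2.5.** *Let $(w_n)_{n\ge0}$ be any sequence in $\mathcal W$ such that $e^sw_0(s)\to1$ as $s\to\infty$ and*
$$0\le T_0w_{n-1}-w_n\le Cw_{n-1}^2,\qquad n\ge1.\tag{9}$$
*Put $v_n(x)=w_n(x+\log\delta_n)$.*

*(i) For all $n\ge1$ and $x\ge0$ we have $v_n(x)\le C(1+x)e^{-\vartheta x}$.*

*(ii) We have $\liminf_{n\to\infty}v_n(0)>0$.*

*(iii) Suppose that $m\ge0$ or that $\log\eta$ is non-lattice. Then*
$$\lim_{x\to\infty}\limsup_{n\to\infty}\Big|\frac{v_n(x)}{\chi(x)}-1\Big|=0,$$
*where $\chi(x)=e^{-x}$ if $m>0$, and $\chi(x)=Axe^{-\vartheta x}$ with a constant $A>0$ if $m\le0$.*

*Proof of Theorem 2.1.* Proposition 2.5 applies to the sequence of Lemma 2.4, for which $v_N(x)=R^N(e^{-x}/\delta_N)$. We first show that

$$
\limsup_{n\to\infty}\,\sup_x v_n(x)\le\bar y\le\lim_{x\to-\infty}\liminf_{n\to\infty}v_n(x).\tag{10}
$$

The first inequality follows from $w_n\le g^n(1/2)$. By Proposition 2.5(ii) and (7), there is $c\in(0,\frac12]$ such that $v_n\ge\psi$ for large $n$, where $\psi(x)=c\min(1,e^{-x})$. As $\delta_n$ is nonincreasing, for these $n$ and all $j$,
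$$v_{n+j}(x)=(T^jv_n)\big(x+\log(\delta_{n+j}/\delta_n)\big)\ge T^j\psi(x).$$
By Lemma 2.3(ii), $T^j\psi(-\infty)=g^j(c)\to\bar y$. This proves (10).

Part (iii) follows from (10), Proposition 2.5(i) and the monotonicity of $v_N$. For part (i), note that for every $x$,
$$V^N(0)\ge V^N(\varepsilon_N)\ge v_N(x)-e^{-x}\varepsilon_N/\delta_N.$$
Let $N\to\infty$ and then $x\to-\infty$, and use (3) and (10).

For part (ii), consider the strategies $\xi_k=-1_{\{\tau=k\}}$, where $\tau$ is a stopping time with values in $\{0,\dots,N,\infty\}$. They satisfy $J_N(\xi)=\frac12E[\gamma_\tau;\tau\le N]$ and $E|X_N|^p=P(\tau>N)$. By backward induction, the minimum of $J_N(\xi)+\lambda P(\tau>N)$ over these strategies is $\hat w_N(-\log\lambda)$, where
$$\hat w_0(s)=\min(\tfrac12,e^{-s}),\qquad \hat w_n=\min(\tfrac12,T_0\hat w_{n-1}).$$
This sequence lies in $\mathcal W$. It satisfies (9), because $(y-\frac12)^+\le2y^2$ and $T_0w\le(1+\bar\eta)w$ by (7).

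Take $\lambda=1/(z\delta_N)$. Since $\hat w_N\le1/2$, the optimal $\tau$ has $P(\tau>N)\le z\delta_N$. By Proposition 2.5(i) with $x=\log z$, its cost is at most $C(1+\log z)z^{-\vartheta}$. ∎

**Remark 2.6 (Change of measure).** Set $S_k=\log\gamma_k-rk$. By (6), $E[\eta^{1-\vartheta}]e^{r\vartheta}=1$. Hence

$$
\frac{dP^*}{dP}\Big|_{\mathcal F_k}=\gamma_ke^{-\vartheta S_k}=e^{rk+(1-\vartheta)S_k}\tag{11}
$$

defines consistent probability measures on the $\mathcal F_k$. Under $P^*$, the process $S$ is a random walk in this filtration, and its steps have all moments. Functionals of the whole path of $S$ are evaluated under the law of this walk.

If $m\ge0$, then $P^*=P$. If $m\le0$, the walk is centred and nondegenerate, and the estimates (B1)–(B4) of Appendix B apply to it. For $K\ge0$ we write
$$\sigma_K=\inf\{k\ge1:K+S_k<0\}.$$

## 3 The critical window

At the scale $\delta_N$ the costs pass from $\bar y$ to $0$ along a travelling wave of $T$.

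**Theorem 3.1.** *Assume (A). If $m<0$, assume also that $\log\eta$ is non-lattice. Then there is $\phi\in\mathcal W$ with $\phi(-\infty)=\bar y$ such that*
$$\lim_{N\to\infty}\ \sup_{x\in\mathbb R}\big|R^N(e^{-x}/\delta_N)-\phi(x)\big|=0.$$
*With $\chi$ as in Proposition 2.5(iii), $\phi$ is the only element of $\mathcal W$ that satisfies*
$$\phi(x)=(T\phi)(x-r)\ \text{ for all }x,\qquad \lim_{x\to\infty}\phi(x)/\chi(x)=1.\tag{12}$$

*Proof.* We keep the notation of the proof of Theorem 2.1. For large $n$ the functions $v_n$ lie in the compact set $\{w\in\mathcal W:w\ge\psi\}$. So the set $\mathcal K$ of their subsequential limits is nonempty and compact. It has two further properties.

1. Uniformly in $v\in\mathcal K$, we have $v(x)\to\bar y$ as $x\to-\infty$ and $v(x)/\chi(x)\to1$ as $x\to\infty$. This follows from (10) and Proposition 2.5(iii).
2. Every $v\in\mathcal K$ equals $(Tv')(\cdot-r)$ for some $v'\in\mathcal K$. Indeed, $v_n=(Tv_{n-1})(\cdot-r-\ell_n+\ell_{n-1})$, the map $T$ is continuous, and $\ell_n-\ell_{n-1}\to0$.

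We show that a nonempty compact set with these properties has only one element. Let
$$c=\inf\{v(x)/\tilde v(x):v,\tilde v\in\mathcal K,\ x\in\mathbb R\},$$
and suppose that $c<1$. By property 1, the minimizing triples $(v,\tilde v,x)$ form a nonempty compact set. Choose one with maximal $x$. Let $v'$ and $\tilde v'$ be as in property 2, and let $a$ minimize $T_av'(x-r)$. Then

$$
\begin{aligned}
0=v(x)-c\tilde v(x)&\ge T_av'(x-r)-c\,T_a\tilde v'(x-r)\\
&=(1-c)\kappa a^2+E\big[\eta G_a^2\,(v'-c\tilde v')\big(x-r+\log\eta+(2-p)\log|G_a|\big)\big].
\end{aligned}
$$

Both terms in the last line are nonnegative. Hence $a=0$, and $v'=c\tilde v'$ at the point $x-r+\log\eta$ almost surely. But $P(\log\eta>r)>0$, because under $P^*$ the variable $S_1$ either has positive mean or is centred and nondegenerate. This contradicts the maximality of $x$.

Thus $c=1$ and $\mathcal K=\{\phi\}$. So $v_n\to\phi$ locally uniformly, and $\phi$ satisfies (12). Monotonicity, (10) and $\phi(\infty)=0$ make the convergence uniform.

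If $\tilde\phi\in\mathcal W$ also satisfies (12), then $\tilde\phi(-\infty)$ is a positive fixed point of $g$ and hence equals $\bar y$. The set $\{\phi,\tilde\phi\}$ then has properties 1 and 2, so $\tilde\phi=\phi$. ∎

To pass from the penalty to the constraint we need convexity. For $p<1$ it holds if the investor can randomize at time $0$.

**Corollary 3.2.** *In the setting of Theorem 3.1, suppose that $p\ge1$ or that $P$ is atomless on $\mathcal F_0$. Then, uniformly in $z>0$,*
$$V^N(z\delta_N)\to\Phi(z):=\sup_{x\in\mathbb R}\{\phi(x)-ze^{-x}\}.$$
*For every $z>0$ we have $\Phi(z)<\bar y$. If $m\le0$, we also have $\Phi(z)>0$.*

*Proof.* The function $V^N$ is finite and nonincreasing. For $p\ge1$ it is convex by (5).

In the atomless case, take two strategies with $E|X_N|^p<\infty$ and a number $t\in[0,1]$. Lyapunov's convexity theorem gives an event in $\mathcal F_0$ that carries the fraction $t$ of both expected costs and of both terminal moments. Using the first strategy on this event and the second on its complement shows that $V^N$ is convex.

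Since $R^N(\lambda)=\inf_{\varepsilon\ge0}\{V^N(\varepsilon)+\lambda\varepsilon\}$, convex duality yields
$$V^N(z\delta_N)=\sup_x\{v_N(x)-ze^{-x}\}.$$
The convergence now follows from Theorem 3.1.

The continuous function $\phi(x)-ze^{-x}$ is smaller than $\bar y$ everywhere and has the limits $-\infty$ and $0$ at the two ends of the line. So $\Phi(z)<\bar y$. If $m\le0$, this function is positive for large $x$ by (12). ∎

## 4 Closing the position at a random time

So far the strategy could depend on $N$. We now consider a single strategy that always finishes, but has no fixed deadline.

Call $\xi$ *complete*, with *completion time* $\tau$, if $\tau$ is an a.s. finite stopping time and $X_k=0$ for all $k\ge\tau$. By (5), the total cost
$$J_\infty(\xi):=\lim_{N\to\infty}J_N(\xi)=\kappa\sum_{k\ge0}E[\gamma_ku_k^2]$$
exists in $[0,\infty]$. Selling in one go at time $\tau$ costs $\frac12E[\gamma_\tau]$.

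**Theorem 4.1.** *Assume (A).*

*(i) If $m>0$, the infimum of $J_\infty$ over all complete strategies is $\bar y$.*

*(ii) If $m\le0$ and $q\ge0$, then*
$$
\inf\big\{J_\infty(\xi):\xi\text{ complete},\ E[e^{r\tau}\tau^q]<\infty\big\}=
\begin{cases}0,&q<1/(2\vartheta),\\ \bar y,&q\ge1/(2\vartheta).\end{cases}
$$

**Discussion.** The limit (3) is thus the value of the problem over all complete strategies if and only if $m>0$. For $m<0$, Theorem 2.1 and Markov's inequality give the lower bound in (ii) only for $q\ge3/(2\vartheta)$. The sharp exponent needs a separate argument. The constants $3/2$ and $1/2$ likewise separate the typical and the extreme behaviour of the minimum of a branching random walk [15].

**Lemma 4.2.** *Let $m<0$ and $q=1/(2\vartheta)$. There is $c>0$, depending only on the law of $\eta$, with the following property. If $\tau$ is a stopping time with $E[e^{r\tau}\tau^q]<\infty$, and $(\zeta_k)_{k\ge1}$ is adapted and nonnegative with $\sum_{k=1}^\tau\zeta_k\ge1$ a.s., then*
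$$\sum_{k\ge1}E[\gamma_k\zeta_k^2]\ge c.$$

*Proof.* Put $e_k=E[\gamma_k\zeta_k^2]=E^*[e^{\vartheta S_k}\zeta_k^2]$. We may assume $\sum_ke_k<\infty$. By (B1), $E^*[\log\sigma_K]=O(\log K)$ as $K\to\infty$. Fix $K$ with $K-qE^*[\log\sigma_K]\ge1$. Constants below may depend on $K$. Define
$$\sigma=\inf\{k\ge1:K+S_k<q\log k\}\le\sigma_K,$$
$$z_k=\Big(1-\sum_{j=1}^k\zeta_j\Big)^+,\qquad \pi_k=E^*[z_k;\sigma>k].$$

We first show that $\liminf_N\sqrt N\pi_N=0$. Since $0\le z_{k-1}-z_k\le\zeta_k$ and $z_k=0$ for $k\ge\tau$,
$$0\le\pi_{k-1}-\pi_k\le P^*(\sigma=k\le\tau)+E^*[\zeta_k;\sigma>k].$$
On $\{\sigma=k\}$ we have $\sqrt k\,e^{(1-\vartheta)S_k}\le k^q$. So (11) gives
$$\sum_k\sqrt k\,P^*(\sigma=k\le\tau)\le E[e^{r\tau}\tau^q]<\infty.$$
On $\{\sigma>k\}$ we have $K+S_k\ge q\log k$. Hence (B2) gives $E^*[e^{-\vartheta S_k};\sigma>k]\le Ck^{-2}(1+\log k)$. By the Cauchy–Schwarz inequality,
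$$\sum_{k\le N}\sqrt k\,E^*[\zeta_k;\sigma>k]\le C\sum_{k\le N}\Big(e_k\,\frac{1+\log k}k\Big)^{1/2}=o(\log N).$$
The last step holds because the terms with $k>k_0$ contribute at most $C(\sum_{k>k_0}e_k)^{1/2}\log N$. Summation by parts now yields
$$\sum_{k=0}^{N-1}\big(\sqrt{k+1}-\sqrt k\big)\pi_k=\sqrt N\pi_N+\sum_{k=1}^N\sqrt k\,(\pi_{k-1}-\pi_k)=o(\log N),$$
as $\sqrt N\pi_N$ is bounded by (B1). This forces $\liminf_N\sqrt N\pi_N=0$.

Next let $\Theta_k=E^*[z_k(K+S_k);\sigma>k]$, so that $\Theta_0=K$. By Wald's identity and (B1), $E^*[(K+S_{N\wedge\sigma_K})^2]\le C\sqrt N$. Thus $\Theta_N^2\le C\sqrt N\pi_N$, and $\liminf_N\Theta_N=0$.

Since $S$ is a $P^*$-martingale, $\Theta_{k-1}=E^*[z_{k-1}(K+S_k);\sigma\ge k]$. Therefore
$$\Theta_{k-1}-\Theta_k\le q\log k\;P^*(\sigma=k)+E^*[\zeta_k(K+S_k);\sigma>k].$$
Sum over $k$, and use the choice of $K$ and the Cauchy–Schwarz inequality. This gives
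$$1\le\Big(\sum_ke_k\Big)\sum_kE^*\big[(K+S_k)^2e^{-\vartheta S_k};\sigma_K>k\big].$$
The last series is finite by (B2) and depends only on the law of $\eta$. ∎

*Proof of Theorem 4.1.* Strategies with a deterministic deadline are admissible in every case. By (3), all the infima are at most $\bar y$.

*Lower bound for $m\ge0$.* We have $P(\tau>N)=o(\delta_N)$. For $m>0$ this holds because $\tau$ is finite, and for $m=0$ and $q\ge1/2$ it follows from $E[\sqrt\tau]<\infty$. With $p=0$, Theorem 2.1(i) gives $J_N(\xi)\ge V^N(P(\tau>N))\to\bar y$.

*Lower bound for $m<0$ and $q\ge1/(2\vartheta)$.* Let $J_\infty(\xi)<\infty$. By (4), $\sum_kE[\gamma_k\xi_k^2]\le4\sum_kE[\gamma_ku_k^2]<\infty$.

Fix $n$ and an event $B\in\mathcal F_n$ of positive probability on which $X_n\ne0$. Apply Lemma 4.2 under $P(\cdot\,|B)$ to the model shifted by $n$ steps, with $\zeta_k=|\xi_{n+k}/X_n|$ and stopping time $\tau-n$. As $B$ is arbitrary,
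$$c\,\gamma_nX_n^2\le E\Big[\sum_{k>n}\gamma_k\xi_k^2\,\Big|\,\mathcal F_n\Big].$$
Hence $E[\gamma_nX_n^2]\to0$. Since $H_n=X_n-u_n$, also $E[\gamma_nH_n^2]\to0$.

Now follow $\xi$ before time $n$ and close the position at time $n$. By (5),
$$V^n(0)\le J_\infty(\xi)+\tfrac12E[\gamma_nH_n^2].$$
Letting $n\to\infty$ gives $J_\infty(\xi)\ge\bar y$.

*Construction for $q<1/(2\vartheta)$.* If $m=0$, sell in one go at $\tau=\sigma_K$. The cost is at most $e^{-K}/2$, and $E[\tau^q]<\infty$ by (B1).

If $m<0$, sell in one go at $\tau=\inf\{k\ge1:K+S_k<q\log k\}\le\sigma_K$. By (11) and (B2), for $n\ge2$,
$$P(\tau>n)=e^{-rn}E^*[e^{-(1-\vartheta)S_n};\tau>n]\le C_K\,e^{-rn}n^{-3/2-(1-\vartheta)q}\log n.$$
Since $q\vartheta<1/2$, this gives $E[e^{r\tau}\tau^q]<\infty$. By (11) and (B1),
$$E[\gamma_\tau]=E^*[e^{\vartheta S_\tau}]\le e^{-\vartheta K}E^*[\sigma_K^{q\vartheta}]\le C(1+K)e^{-\vartheta K}.$$
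In both cases the cost tends to zero as $K\to\infty$. ∎

## A Proof of Proposition 2.5

Put
$$U_n(x)=e^{\vartheta x}w_n(x-rn),\qquad \Pi f(x)=E^*[f(x+S_1)],\qquad \rho_n=\Pi U_{n-1}-U_n.$$
Then
$$v_n(x)=e^{-\vartheta x}e^{\vartheta\ell_n}U_n(x-\ell_n).\tag{13}$$
By (7), $\log U_n$ is 1-Lipschitz. By (11), $\Pi U_{n-1}(x)=e^{\vartheta x}(T_0w_{n-1})(x-rn)$. So (9) and (7) give
$$0\le\rho_n(x)\le Ce^{-\vartheta x}U_{n-1}(x)^2.\tag{14}$$
The assumptions on $w_0$ imply $U_0(x)\le\min(e^{\vartheta x},e^{-(1-\vartheta)x})\le1$. Since $U_n\le\Pi^nU_0$ and $w_n\le1/2$,
$$U_n(x)\le\min(1,e^{\vartheta x}),\qquad \rho_n(x)\le Ce^{-\vartheta|x|}.\tag{15}$$
Whenever (iii) holds, it implies (ii), because $v_n$ is nonincreasing.

**The case $m>0$.** Here $\vartheta=1$, and (i) follows from (13) and (15). Choose $t\in(0,1]$ with $E[\eta^{-t}]<1$. As $\rho_j(x)\le Ce^{-tx}$,
$$0\le\Pi^nU_0(x)-U_n(x)=\sum_{j=1}^n\Pi^{n-j}\rho_j(x)\le Ce^{-tx}.$$
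Since $S_n\to\infty$ a.s. and $U_0(\infty)=1$, we have $\Pi^nU_0(x)\to1$. This proves (iii).

**Common estimates for $m\le0$.** For a barrier $b\in\mathbb R$ and $K\ge0$ write
$$Q_if=E^*[f(b+K+S_i);\sigma_K>i].$$
With $x=b+K$, the process $U_{n-i}(x+S_i)-\sum_{l<i}\rho_{n-l}(x+S_l)$, $0\le i\le n$, is a $P^*$-martingale. Stop it at $\sigma_K\wedge(n-k)$, where $0\le k<n$. Below the barrier all $U_j$ are at most $e^{\vartheta b}$ by (15). Hence

$$
0\le U_n(b+K)-Q_{n-k}U_k+\sum_{j=k+1}^nQ_{n-j}\rho_j\le e^{\vartheta b}.\tag{16}
$$

If $\log f$ is 1-Lipschitz and $i\ge1$, then (B2) gives
$$Q_if\le C(1+K)\,i^{-3/2}\int_0^\infty(1+y)f(b+y)\,dy.\tag{17}$$

By (13), assertion (i) is equivalent to
$$U_n(K-\ell_n)\le C(1+K)e^{-\vartheta\ell_n},\qquad n\ge1,\ K\ge0.\tag{18}$$
We record two consequences of (18), to be used once it is proved. The differences $\ell_j-\ell_{j-1}$ are bounded. So (14) and (18) for $x\ge-\ell_j$, together with (15) for $x<-\ell_j$ or $j=1$, give
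$$\rho_j(x)\le Ce^{-\vartheta\ell_j}e^{-\vartheta|x+\ell_j|/2}.$$
Let $b=B-\ell_n$ with $B\ge0$. For $n/3<j\le n$ the difference $\ell_n-\ell_j$ is bounded, and (B3) yields
$$\sum_{n/3<j\le n}Q_{n-j}\rho_j\le Ce^{-\vartheta B/2}e^{-\vartheta\ell_n}.\tag{19}$$
For $j\le n/3$, applying (17) to the majorant of $\rho_j$ yields
$$Q_{n-j}\rho_j\le C(1+K)(1+\ell_n)\,n^{-3/2}e^{-\vartheta\ell_j}.\tag{20}$$
The constants in (19) and (20) do not depend on $B$, $K$, $j$ or $n$.

**The case $m=0$.** Here $\vartheta=1$ and $e^{-\ell_n}=n^{-1/2}$. Take $k=0$ and $b=-\ell_n$ in (16). Since $U_0\le1$, (B1) gives (18).

Fix $K$. By (B2), $P^*(\sigma_K>n,\ K+S_n\le n^{1/4})=O(1/n)$. As $U_0(\infty)=1$, (B1) shows that $\sqrt n\,Q_nU_0\to h_1(K)$. By (20), the terms with $j\le n/3$ in (16) sum to $O(n^{-1}\log n)$. Together with (19), this gives
$$\limsup_{n\to\infty}\big|\sqrt n\,U_n(K-\ell_n)-h_1(K)\big|\le C,$$
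with $C$ independent of $K$. Since $h_1(K)/K$ has a positive limit, (iii) follows.

**The case $m<0$.** Now $e^{-\vartheta\ell_n}=n^{-3/2}$, and $U_0$ decays exponentially in both directions. Put
$$\mu_n=\int U_n(x)\,dx,\qquad M_n=\int xU_n(x)\,dx.$$
From $U_n\le\Pi^nU_0$ we get
$$\int x^2U_n(x)\,dx\le C(1+n).\tag{21}$$

*Step 1: the first moment converges, and (i) holds.* For $n\ge2$ and $k\le n/2$, (16) and (17) with $b=-\ell_n$ give
$$U_n(K-\ell_n)\le C(1+K)\,n^{-3/2}\Big(1+\int(1+\ell_n+|x|)\,U_k(x)\,dx\Big).\tag{22}$$
To bound $\mu_n$, use (15) on $(-\infty,-\ell_n)$, (22) with $k=0$ on $[-\ell_n,n^{3/5}]$, and (21) on $(n^{3/5},\infty)$. We obtain
$$\mu_n\le C\big(n^{-3/2}+n^{-3/10}\log n+n^{-1/5}\big)\le Cn^{-1/5}.$$

The walk is centred, so $\Pi$ preserves integrals and first moments. Hence $\mu_{n-1}-\mu_n=\int\rho_n(x)\,dx$ and $M_{n-1}-M_n=\int x\rho_n(x)\,dx$. Splitting the last integral at $|x|=\ell_n$ and using (15),
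$$|M_{n-1}-M_n|\le\ell_n(\mu_{n-1}-\mu_n)+C(1+\ell_n)n^{-3/2}.$$
The first terms on the right, summed over $2^i<n\le2^{i+1}$, are at most $C(i+1)2^{-i/5}$. So $M_n$ converges to a finite limit $M$.

Also $\int_{-\infty}^0|x|U_n(x)\,dx\le\ell_n\mu_n+C(1+\ell_n)n^{-3/2}\to0$. Therefore
$$\int_0^\infty xU_n(x)\,dx\to M,\qquad \sup_n\int|x|U_n(x)\,dx<\infty.\tag{23}$$
With $k=\lfloor n/2\rfloor$ the integral in (22) is now bounded in $n$. This proves (18), the case $n=1$ being covered by (15).

*Step 2: $M>0$, and (ii) holds.* The Lipschitz property gives $\Pi U_{n-1}\ge cU_{n-1}$. By (14), (15) and (18), for $x\ge0$,
$$0\le1-\frac{U_n(x)}{\Pi U_{n-1}(x)}\le Ce^{-\vartheta x}U_{n-1}(x)\le Cn^{-5/4}e^{-\vartheta x/2}.$$
The ratio $U_n/\Pi U_{n-1}$ is continuous and positive, and it tends to $1$ at infinity. Its infimum $c_n$ over $[0,\infty)$ is therefore positive and at least $1-Cn^{-5/4}$. Thus $c_*=\prod_nc_n>0$. By Jensen's inequality,
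$$\int x^+U_n(x)\,dx\ge c_n\int E^*[(x-S_1)^+]\,U_{n-1}(x)\,dx\ge c_n\int x^+U_{n-1}(x)\,dx.$$
So $M>0$. Iterating the inequality $U_n\ge c_n\Pi U_{n-1}$ on $[0,\infty)$ also gives
$$U_k(x)\ge c_*\,E^*[U_0(x+S_k);\sigma_x>k],\qquad x\ge0.\tag{24}$$

Fix $B\ge0$. In (16) take $K=0$, $b=B-\ell_n$ and $n-k=\lfloor n/2\rfloor+1$. Consider, for large $n$, the event in (B4) with $y=\ell_n-B$. On this event $\sigma_0>n-k$, we have $b+S_i\ge0$ for $n-k\le i\le n$, and $b+S_n\le\Delta_0$. By (24), the Markov property and (B4),
$$Q_{n-k}U_k\ge c\,n^{-3/2}$$
for large $n$, with $c$ independent of $B$. As $k\ge n/3$ for large $n$, (16) and (19) yield
$$\liminf_{n\to\infty}n^{3/2}U_n(B-\ell_n)\ge c-Ce^{-\vartheta B/2}.$$
The right-hand side is positive for large $B$. Since $v_n(0)\ge v_n(B)$, this proves (ii).

*Step 3: (iii) holds if $\log\eta$ is non-lattice.* Fix $K$. In (16) take $b=-\ell_n$ and $k=\lfloor n^{1/5}\rfloor$. By (20), the terms with $k<j\le n/3$ sum to $o(n^{-3/2})$.

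Put $f_n(y)=U_k(y-\ell_n)$. Since $\mu_k\log n\to0$, (23) gives $\int_0^\infty yf_n(y)\,dy\to M$. The integral of $(1+y)f_n(y)$ over $[0,\log n+2]$ is $O(\mu_k\log n)$. Its integral over $[n^{1/4}-2,\infty)$ is $O(kn^{-1/4})$ by (21). Both tend to zero. By (B2), values of $K+S_{n-k}$ outside $[\log n,n^{1/4}]$ therefore contribute $o(n^{-3/2})$ to $Q_{n-k}U_k$.

Cover $[\log n,n^{1/4}]$ by consecutive half-open intervals of length $\Delta\le1$, and apply (B5) to each of them. On each interval $f_n$ varies by a factor of at most $e^\Delta$. Letting $n\to\infty$ and then $\Delta\to0$, we obtain
$$n^{3/2}Q_{n-k}U_k\to Mh_2(K).$$
With (16) and (19) it follows that
$$\limsup_{n\to\infty}\big|n^{3/2}U_n(K-\ell_n)-Mh_2(K)\big|\le C,$$
where $C$ does not depend on $K$. By (13), this is (iii) with $A=M\lim_{K\to\infty}h_2(K)/K>0$. ∎

## B Random walk estimates

Let $S$ be a centred, nondegenerate random walk with $S_0=0$ whose steps have a finite third moment. Let $\sigma_K=\inf\{k\ge1:K+S_k<0\}$. The following facts are known. The constants depend only on the law of the steps, and $h_1(K)/K$ and $h_2(K)/K$ have finite positive limits as $K\to\infty$.

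**(B1)** For $K\ge0$ and $n\ge1$ we have $P(\sigma_K>n)\le C(1+K)n^{-1/2}$. For fixed $K$, the limit $h_1(K)=\lim_n\sqrt n\,P(\sigma_K>n)$ exists. See [19, Lemma 3.3] and [5, (2.6) and (2.9)].

**(B2)** For $K,y\ge0$ and $n\ge1$ (see [5, Lemma 2.2]),
$$P(\sigma_K>n,\ K+S_n\in[y,y+1])\le C(1+K)(1+y)n^{-3/2}.$$

**(B3)** For $K,y\ge0$ (see [5, Lemma 2.6]),
$$\sum_{n\ge0}P(\sigma_K>n,\ K+S_n\le y)\le C(1+y)^2.$$

**(B4)** There are $\Delta_0,c>0$ such that, for all large $n$ and all $y\in[0,\sqrt n]$ (see [5, Lemma 2.5]),
$$P\Big(\min_{i\le n/2}S_i\ge0,\ \min_{n/2<i\le n}S_i\ge y,\ S_n\le y+\Delta_0\Big)\ge c\,n^{-3/2}.$$

**(B5)** Let the steps be non-lattice, and fix $K\ge0$ and $\Delta>0$. As $n\to\infty$, uniformly in $\log n\le y\le\sqrt n/\log n$ (see [14, Theorem 1.3]),
$$P\big(\sigma_K>n,\ K+S_n\in[y,y+\Delta)\big)\sim h_2(K)\,\Delta\,y\,n^{-3/2}.$$
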